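# Stochastic Expansions of Every Order for Robust Regression with Increasing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an M-estimate in a linear model with fixed design, i.i.d. errors and $p$ parameters. Let $h_i$ be the diagonal elements of the hat matrix and $\kappa$ their maximum. Suppose that the score function is bounded, has $k+1$ bounded derivatives ($k\ge2$) and positive mean slope, and that $\sum h_i^{k+1}\to0$. Then every root with uniformly consistent fitted values has, after standardization, an expansion of order $k$ with Euclidean remainder $O_P((\sum h_i^{k+1})^{1/2})$. Given one more derivative and a nondegeneracy condition, this rate is optimal for each such design. The root exists if $\kappa^2p\to0$, and this cannot be relaxed to $\kappa^2p=O(1)$. It also exists under symmetry, or if the hat matrix has bounded absolute row sums. In these two cases balanced designs with $p=o(n^{k/(k+1)})$ are covered. The second-order expansion of Mammen (1989) requires $\kappa n^{1/3}(\log n)^{2/3}\to0$. Versions for the scores of Huber and Tukey are obtained when the errors have a smooth density.

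*AMS subject classifications.* Primary 62E20; secondary 62J05, 62F35.

*Key words and phrases.* M-estimators, stochastic expansion, hat matrix, dimension asymptotics, bootstrap.

## 1. Introduction

A stochastic expansion replaces an implicitly defined estimate by an explicit function of the errors. In fixed dimension the first term is enough for most purposes. With many parameters this changes. A higher-order term can be small in each coordinate and still have a large norm. The number of terms that are needed then becomes a property of the design, and it is invisible in classical asymptotics. This article determines that number for M-estimates with smooth scores.

The model is

$$Y_i=X_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,$$

with i.i.d. errors of law $F$. The nonrandom vectors $X_i$ span $\mathbb R^p$. They and $p$ may vary with $n$. An M-estimate is a root $b$ of $\sum X_i\psi(Y_i-X_i'b)=0$. Put

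$$x_i=\Big(\sum_l X_lX_l'\Big)^{-1/2}X_i,\qquad \theta=\Big(\sum_l X_lX_l'\Big)^{1/2}(b-\beta).$$

The estimating equation becomes

$$G(\theta):=\sum_{i=1}^n x_i\psi(\varepsilon_i-x_i'\theta)=0.\tag{1.1}$$

The hat matrix has entries $H_{ij}=x_i'x_j$. We write $h_i=H_{ii}$, $\kappa=\max h_i$ and

$$S_t=\sum_{i=1}^n h_i^{1+t},\qquad t\ge0.$$

Thus $S_0=p$, and $S_t\le\kappa^{t-r}S_r$ for $t\ge r$. A design is called balanced if $\kappa=O(p/n)$. Then $S_t$ has the order $p^{1+t}/n^t$.

The study of (1.1) with growing $p$ goes back to Huber (1973), Yohai and Maronna (1979) and Portnoy (1985). Mammen (1989) treated arbitrary designs. For bounded $\psi$ with three bounded derivatives he gave a quadratic expansion around a bias vector, with remainder $o_P(1)$ in Euclidean norm, under

$$\kappa n^{1/3}(\log n)^{2/3}\to0.\tag{1.2}$$

He conjectured that the exponent $1/3$ can be lowered towards $0$ when the bias is small enough.

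Later expansions stop at the same dimension or earlier. He and Shao (2000) give linear representations for general M-estimates. Lin, Su, Mou, Ding and Wainwright (2024) expand scalar functionals of Z-estimates when $p^{3/2}/n$ is small up to logarithms. Spokoiny (2026) has a quadratic expansion with remainder $p^{3/2}/n$ for criteria whose random part is linear in the parameter, and he lists the use of higher orders as open. Another line of work takes $p$ proportional to $n$ [El Karoui, Bean, Bickel, Lim and Yu (2013), Donoho and Montanari (2016), Lei, Bickel and El Karoui (2018), Louart (2026)]. It gives risks and limit laws under random or otherwise restricted designs, rather than expansions of the whole vector with vanishing remainder.

Our aim is an expansion of arbitrary fixed order together with its exact error. For bounded $\psi$ with $k+1$ bounded derivatives and positive mean slope, we replace (1.2) by

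$$\sum_{i=1}^n h_i^{k+1}\to0.\tag{1.3}$$

Under (1.3), any root with uniformly consistent fitted values has an expansion of order $k$ with remainder $O_P(\sqrt{S_k})$. Such a root exists if and only if the bias of the fitted values tends to zero uniformly (Theorem 1). This proves Mammen's conjecture. Theorem 2 gives design conditions for existence. One of them is $\kappa^2p\to0$, which is weaker than (1.2) and is shown to be sharp. With one more derivative and a nondegeneracy condition, no sum of functions of $k$ errors approximates the root at a better rate (Theorem 3). This lower bound holds design by design. Theorem 4 gives applications to contrasts and to the bootstrap.

Theorem 1 also covers scores with corners, provided the errors have a smooth density. Simultaneous estimation of scale is not treated.

## 2. Results

We begin with the assumptions. The number $s$ measures the joint smoothness of $\psi$ and $F$, neither of which depends on $n$.

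**(2.1)** Let $s>1$, and let $k$ be the integer with $k-1<s\le k$. The function $\psi$ is bounded and has $k-1$ bounded derivatives. For the last of these it suffices that $\psi^{(k-2)}$ is an indefinite integral of a bounded Borel function $\psi^{(k-1)}$. The function $\lambda(t)=E\psi(\varepsilon_1-t)$ has $k+1$ bounded derivatives, $\lambda(0)=0$ and $d:=-\lambda'(0)>0$. For a constant $C$ and all $t\in\mathbb R$, $\eta>0$,

$$E\sup_{|v|\le\eta}\big|\psi^{(k-1)}(\varepsilon_1-t-v)-\psi^{(k-1)}(\varepsilon_1-t)\big|^2\le C\eta^{2(s-k+1)}.$$

If $\psi$ is bounded with $k+1$ bounded derivatives, the smoothness requirements hold with $s=k$ for every $F$. Mammen's assumption is the case $k=2$. If $F$ has a density with a bounded derivative, they hold with $s=3/2$ for the piecewise linear scores of Huber and Hampel, and with $s=5/2$ for Tukey's biweight.

Put $[\theta]=\max_i|x_i'\theta|$ and $D_\eta=\{\theta:[\theta]\le\eta\}$. This set is compact and convex, and $[\theta]\le\sqrt\kappa\,\|\theta\|$. A *consistent solution* is a sequence of random vectors $\hat\theta$ with $P(G(\hat\theta)=0)\to1$ and $[\hat\theta]=o_P(1)$. Fix $\delta>0$ so small that

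$$E\ell(\varepsilon_1)>3d/4,\qquad\text{where }\ \ell(x)=\inf_{|t|\le3\delta}\psi'(x-t).\tag{2.2}$$

For $a\in D_{2\delta}$ define

$$\mu_{m,i}=\frac{\lambda^{(m)}(x_i'a)}{m!}\quad(0\le m\le k),\qquad \xi_{m,i}=\frac{(-1)^m}{m!}\psi^{(m)}(\varepsilon_i-x_i'a)-\mu_{m,i}\quad(0\le m<k),$$

and $A=-\sum_i\mu_{1,i}x_ix_i'$. The terms $\theta_1,\theta_2,\dots$ of the expansion are given recursively by

$$\theta_r=A^{-1}\sum_{i=1}^n x_i(Z_{r,i}-EZ_{r,i}),\qquad Z_{r,i}=\sum_{m=2}^k\mu_{m,i}P_{m,r,i}+\sum_{m=0}^{k-1}\xi_{m,i}P_{m,r-1,i}.\tag{2.3}$$

Here $P_{m,r,i}$ is the sum of the products $(x_i'\theta_{r_1})\cdots(x_i'\theta_{r_m})$ over all positive integers with $r_1+\dots+r_m=r$. In particular $P_{0,0,i}=1$, and $P_{0,r,i}=0$ for $r>0$. The first two steps are

$$Z_{1,i}=\xi_{0,i},\qquad Z_{2,i}=\xi_{1,i}\,x_i'\theta_1+\mu_{2,i}(x_i'\theta_1)^2.$$

Each $\theta_r$ is a centred polynomial of degree at most $r$ in the $\xi_{m,i}$. Put

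$$T=T(a)=a+\theta_1+\dots+\theta_k,\qquad \Psi(a)=EG(T(a)).$$

We call $a\in D_{2\delta}$ a *centre* if

$$\Psi(a)'(\theta-a)\le0\qquad\text{for all }\theta\in D_{2\delta}.\tag{2.4}$$

At an interior point, (2.4) means $\Psi(a)=0$. The estimating equation then holds in the mean at $T$, and $a=ET$ is the asymptotic bias.

**THEOREM 1.** *Assume (2.1). A centre exists for every design. For any centre $a$ the following statements hold, with $C$ independent of $n$, $p$ and the design.*

*(i) $E\|\theta_r\|^2\le CS_{r-1}$ for $r=1,\dots,k$.*

*(ii) Outside an event of probability at most $CS_s$, equation (1.1) has at most one solution $\hat\theta$ in $D_\delta$, and such a solution satisfies $\|\hat\theta-T\|\le\rho$. Here $\rho$ is a random variable with $E\rho^2\le CS_s$.*

*(iii) Suppose that $S_s\to0$. A consistent solution exists if and only if $[a]\to0$. In that case*

$$\|\hat\theta-a-\theta_1-\dots-\theta_k\|=O_P\big(\sqrt{S_s}\big).\tag{2.5}$$

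For $k=2$, $T$ has the form of Mammen's expansion with two changes. The linear term is centred before it is inserted into the quadratic terms, and $\psi''$ is replaced by its mean. The bias vector is adjusted accordingly. Our statements concern this version.

If $\psi$ has $k+1$ bounded derivatives, the conditions $\kappa n^{1/(k+1)}\to0$ and $\sqrt\kappa\,\|a\|\to0$ give a consistent solution and an expansion with remainder $o_P(1)$. This is the conjectured statement, and no logarithm is needed. For Huber's score the condition $S_s\to0$ reads $\sum h_i^{5/2}\to0$, and for the biweight it reads $\sum h_i^{7/2}\to0$. In balanced designs these mean $p=o(n^{3/5})$ and $p=o(n^{5/7})$.

The next theorem gives criteria for $[a]\to0$. Put

$$\sigma^2=E\psi^2(\varepsilon_1),\qquad \nu=\frac{\sigma^2\lambda''(0)}{2d^3}-\frac{E\psi(\varepsilon_1)\psi'(\varepsilon_1)}{d^2}.$$

**THEOREM 2.** *Assume (2.1) and $S_s\to0$. Each of the following conditions implies that a consistent solution exists:*

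*(a) $\kappa\sum h_i^2\to0$, which holds in particular if $\kappa^2p\to0$;*

*(b) $\psi$ is odd and $F$ is symmetric about $0$, in which case $a=0$ is a centre;*

*(c) $\max_i\sum_j|H_{ij}|$ is bounded.*

*Whenever a consistent solution exists, every centre satisfies*

$$\Big\|a-\nu\sum_{i=1}^n h_ix_i\Big\|=o\big(\sqrt{S_1}\big).\tag{2.6}$$

*If $s>2$ and $\nu\ne0$, there are balanced designs with $S_s\to0$ and $\kappa^2p\to1$ for which no consistent solution exists.*

We have $S_2\le\kappa S_1\le\kappa^2p\le\kappa^3n$. So under Mammen's assumptions on $\psi$, condition (a) alone gives existence and the quadratic expansion, and it follows from (1.2). It does not involve $n$. For fixed $p$ it reduces to the classical condition $\kappa\to0$.

The designs in the last statement have $\kappa\asymp n^{-1/3}$. Hence the exponent in (1.2) cannot be lowered without some further condition, however smooth $\psi$ is. The case $\nu\neq0$ does occur: for $\psi=\tanh$ one finds $\nu=E\psi^3(\varepsilon_1)/d^3$.

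Under (b) or (c), expansions are available for balanced designs with $p=n^\gamma$ for every $\gamma<1$, if $\psi$ is smooth enough. Condition (c) holds for all one-way layouts and for complete balanced two-way layouts. The leading bias term in (2.6) goes back to the formal calculations of Huber (1973).

We now ask whether fewer terms, or different ones, could do as well. A random vector has *order $r$* if it is a sum of measurable functions, each depending on at most $r$ of the errors. These functions may depend on $F$ and on the design, and they need not have moments. The vector $a+\theta_1+\dots+\theta_r$ has order $r$.

**THEOREM 3.** *Assume (2.1) and $S_s\to0$, and let $\hat\theta$ be a consistent solution. For every integer $r$ with $1\le r<s$,*

$$\|\hat\theta-a-\theta_1-\dots-\theta_r\|=O_P\big(\sqrt{S_r}\big).$$

*Suppose also that $1,\psi,\psi',\dots,\psi^{(r)}$ are linearly independent in $L^2(F)$. Then there is a $c>0$ such that, for all large $n$ and every random vector $W$ of order $r$,*

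$$P\big(\|\hat\theta-W\|\ge c\sqrt{S_r}\big)\ge c.\tag{2.7}$$

*In this case $\hat\theta$ has an approximation of order $r$ with error $o_P(1)$ if and only if $\sum h_i^{r+1}\to0$.*

The linear independence holds if $F$ has support $\mathbb R$ and $\psi$ is a nonconstant $C^r$ function with a limit at $+\infty$. Indeed, a bounded solution of a linear differential equation with constant coefficients is a trigonometric polynomial. For the scores with corners, we do not claim that the exponent $s$ in (2.5) is optimal.

Finally we give two applications. Let $F_n$ be the empirical law of the residuals $\varepsilon_i-x_i'\hat\theta$. As in Mammen (1989), the bootstrap estimate $\hat\theta^*$ is the solution in $D_\delta$ of (1.1) with errors drawn from $F_n$ and with score $\psi-\int\psi\,dF_n$.

**THEOREM 4.** *Assume (2.1) and $S_s\to0$. Let $\hat\theta$ be a consistent solution and let $\alpha_n\in\mathbb R^p$ be unit vectors.*

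*(i) $\alpha_n'(\hat\theta-a)$ converges in law to $N(0,\sigma^2/d^2)$.*

*(ii) If $\psi$ has three bounded derivatives and $\kappa\sum h_i^2\to0$, the bounded Lipschitz distance between the law of $\alpha_n'\hat\theta$ and the bootstrap law of $\alpha_n'\hat\theta^*$ tends to $0$ in probability.*

## 3. Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on the design or on $a\in D_{2\delta}$. Observations with $x_i=0$ do not enter (1.1) and are omitted. Let $Q$ be the matrix with rows $x_i'$, so that $Q'Q=I_p$. A symbol with the index $i$ dropped denotes the corresponding vector in $\mathbb R^n$. Put

$$u_r=Q\theta_r,\qquad U=u_1+\dots+u_k,\qquad K=QA^{-1}Q'.$$

By (2.1), for $m<k$ the map $t\mapsto\psi^{(m)}(\varepsilon_1-t)$ is continuous in $L^2$ and has mean $(-1)^m\lambda^{(m)}(t)$. Hence the $\xi_{m,i}$ are bounded and centred. By (2.2), $(3d/4)I\le A\le CI$. Therefore

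$$|K_{ij}|\le C\sqrt{h_ih_j},\qquad ch_i\le\sum_jK_{ij}^2=\|A^{-1}x_i\|^2\le Ch_i.\tag{3.1}$$

### Proof of Theorem 1

We adopt Mammen's strategy of estimating $G$ at the approximation $T$ and only afterwards passing to the root. The moments of $T$ are written as sums over graphs. Such diagram expansions are standard; see Bayati, Lelarge and Montanari (2015) for a related use. The centring in (2.3) removes all graphs that have a bridge, that is, an edge whose deletion disconnects the graph.

Sums over bridgeless graphs are bounded by the dimension in Bai and Silverstein (2010) and Mingo and Speicher (2012), who also build the graph by adding paths. We need a bound that gains one power of the leverages for each further cycle.

**Step 1: Sums over graphs.** Let $\|M\|_q$ be the Schatten norm of a matrix, that is, the $\ell^q$ norm of its singular values. These norms satisfy Hölder's inequality. For a function $f$ on $\{1,\dots,n\}$ put

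$$|f|_q=\Big(\sum_ih_i|f(i)|^q\Big)^{1/q},\qquad |f|_\infty=\max_i|f(i)|,\qquad B_f=\sum_if(i)x_ix_i'.$$

Let $e_i=x_i/\sqrt{h_i}$. The first lemma is a form of the inequalities of Berezin (1972).

**LEMMA 1.** *For $1\le q\le\infty$ we have $\|B_f\|_q\le|f|_q$. The function $\check M(i)=e_i'Me_i$ satisfies $|\check M|_q\le\|M\|_q$.*

*Proof.* The case $q=\infty$ is clear. Let $z$ be a unit eigenvector of $B_f$. Since $\sum_i(x_i'z)^2=1$, Jensen's inequality gives $|z'B_fz|^q\le\sum_i|f(i)|^q(x_i'z)^2$. Summing over an eigenbasis proves the first claim. The second follows by duality from $\sum_ih_if(i)\check M(i)=\operatorname{tr}(B_fM)$. □

Graphs may have loops and multiple edges. A loop counts twice in the degree. For a connected graph, $L$ denotes the number of edges minus the number of vertices plus one.

**LEMMA 2.** *Let $\Gamma$ be a connected bridgeless graph with at least one edge. Let $o$ be a vertex and let $\alpha\ge1-\deg(o)/2$. If $M$ is symmetric with $\|M\|_\infty\le1$, and if $|w_v|\le1$ for each vertex $v$, then*

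$$\Big|\sum_{(i_v)}h_{i_o}^{\alpha}\prod_vw_v(i_v)\prod_{\text{edges }uv}x_{i_u}'Mx_{i_v}\Big|\le2^{L-1}S_{L-1+\alpha}.\tag{3.2}$$

*The sum runs over all labellings of the vertices by $1,\dots,n$.*

*Proof.* We first show that, for arbitrary functions $f_v$ and exponents $q_v\in[1,\infty]$ with $\sum_v1/q_v=1$,

$$\Big|\sum_{(i_v)}\prod_vh_{i_v}f_v(i_v)\prod_{uv}e_{i_u}'Me_{i_v}\Big|\le2^{L-1}\prod_v|f_v|_{q_v}.\tag{3.3}$$

We use induction on $L$. If $L=1$, then $\Gamma$ is a cycle and the sum is $\operatorname{tr}(B_{f_1}MB_{f_2}M\cdots)$. Hölder's inequality and Lemma 1 give (3.3).

Let $L>1$. By the ear decomposition of Robbins (1939), $\Gamma$ arises from a connected bridgeless graph $\Gamma_0$ by attaching a path. The endpoints $u,v$ of the path lie in $\Gamma_0$ and may coincide. Its interior vertices $b_1,\dots,b_j$, $j\ge0$, are new. Summation over their labels replaces the path by the factor $e_{i_u}'Ne_{i_v}$, where

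$$N=MB_{f_{b_1}}M\cdots B_{f_{b_j}}M,\qquad \|N\|_q\le\prod_l|f_{b_l}|_{q_{b_l}},\qquad \frac1q=\sum_l\frac1{q_{b_l}}.$$

The singular value decomposition gives $N=N_1N_2'$ with $\|N_1N_1'\|_q=\|N_2N_2'\|_q=\|N\|_q$. Put $\gamma_l(i)=\|N_l'e_i\|$. By Lemma 1, $|\gamma_l|_{2q}\le\|N\|_q^{1/2}$. Moreover

$$e_i'Ne_{i'}=\gamma_1(i)\gamma_2(i')\langle y_i,z_{i'}\rangle$$

with unit vectors $y_i,z_{i'}$.

Grothendieck's inequality, whose constant is less than 2 [Krivine (1979)], states that for every real matrix $(c_{ii'})$

$$\Big|\sum c_{ii'}\langle y_i,z_{i'}\rangle\Big|\le2\max_{\tau_1,\tau_2\in\{\pm1\}^n}\Big|\sum c_{ii'}\tau_1(i)\tau_2(i')\Big|.$$

So the sum for $\Gamma$ is bounded by twice a sum for $\Gamma_0$ in which $f_u$ is multiplied by $\tau_1\gamma_1$ and $f_v$ by $\tau_2\gamma_2$. If $u=v$, both factors go to this vertex. Raise $1/q_u$ and $1/q_v$ by $1/(2q)$ each. The reciprocal exponents on $\Gamma_0$ again add up to 1, and the induction hypothesis together with Hölder's inequality gives (3.3).

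To deduce (3.2), put $\omega_v=\deg(v)/2-1$ for $v\ne o$ and $\omega_o=\deg(o)/2-1+\alpha$. These numbers are nonnegative, and their sum is $\omega=L-1+\alpha$. Apply (3.3) with $f_v(i)=w_v(i)h_i^{\omega_v}$ and $q_v=\omega/\omega_v$. If $\omega=0$, take any admissible exponents. In both cases $|f_v|_{q_v}\le S_\omega^{1/q_v}$. □

**Step 2: Moments of the terms.** Fix a cube $\mathcal C\subset\mathbb R^k$, centred at $0$, that contains all values of the vectors $(\xi_{0,i},\dots,\xi_{k-1,i})$. Regard $u_{r,i}$ as a polynomial in the $\xi$'s. Let $\bar u_{r,i}$ be the supremum of $|u_{r,i}|$ when the $i$th of these vectors ranges over $\mathcal C$ and the others are kept. Then $|u_{r,i}|\le\bar u_{r,i}$, and $\bar u_{r,i}$ is independent of $\varepsilon_i$.

**LEMMA 3.** *For fixed $m\ge1$, $r_1,\dots,r_m\ge1$ and $\alpha\ge1-m$,*

$$\sum_ih_i^\alpha E(\bar u_{r_1,i}\cdots\bar u_{r_m,i})^2\le CS_{r_1+\dots+r_m+\alpha-1}.\tag{3.4}$$

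*For $2\le r\le k$,*

$$\operatorname{tr}\big[(E\theta_r\theta_r')^k\big]\le CS_k.\tag{3.5}$$

*Proof.* Polynomials $p_1,\dots,p_m$ of bounded degree satisfy $\prod_j\sup_{\mathcal C}p_j^2\le C\int_{\mathcal C}\prod_jp_j^2$. Indeed, the integral is continuous and positive on the compact set where all the suprema equal 1. It therefore suffices to prove (3.4) with $u$ in place of $\bar u$ and with $E^i$ in place of $E$. Here $E^i$ is the expectation under which $(\xi_{0,i},\dots,\xi_{k-1,i})$ is frozen at a point $y\in\mathcal C$. The bound must be uniform in $y$. The centring constants in (2.3) are left unchanged.

Unfolding the recursion $u_r=K(Z_r-EZ_r)$ writes $u_{r,i}$ as a sum of boundedly many terms. Each term is described by a rooted tree as follows.

- The root has label $i$ and one child. The labels $i_v$ of the other vertices are summed over.
- An edge $uv$ contributes $K_{i_ui_v}$.
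- A nonroot vertex $v$ with $j$ children contributes $\mu_{j,i_v}$ or $\xi_{j,i_v}$. In the second case it is called marked. There are $r$ marked vertices.
- Starting from the leaves, the product of the factors in the subtree of each nonroot vertex is centred.

The square in (3.4) is a sum of products of $2m$ such terms. Joining their roots gives a tree with a root $o$ of degree $2m$ and with $2(r_1+\dots+r_m)$ marked vertices. Let $\mathcal M_v$ be the set of marked vertices in the subtree of $v$, including $v$.

Fix the labels and write each centring as $I-E$. This gives a sum over sets $J$ of nonroot vertices, with signs $(-1)^{|J|}$. To obtain the term for $J$, cut the edge above each $v\in J$ and multiply the expectations of the products of the $\xi$'s over the resulting pieces. The piece containing $o$ receives $E^i$, and the others receive $E$.

Expand each of these moments as a sum, over partitions, of products of joint cumulants. By independence, the cumulant of a block vanishes unless its labels coincide. The cumulant under $E^i$ equals the cumulant under $E$ plus a bounded correction, which vanishes unless all labels of the block equal $i$. Multiply out, and call a block flagged if its correction is chosen.

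A configuration is a partition of the marked vertices together with a choice of flagged blocks. Its value does not depend on $J$. It occurs in the term for $J$ precisely when $\mathcal M_v$ is a union of unflagged blocks for every $v\in J$. Summation over $J$ therefore cancels all configurations except those in which

$$\text{no }\mathcal M_v\text{ with }v\ne o\text{ is a union of unflagged blocks.}\tag{3.6}$$

Configurations with an unflagged singleton vanish, because the $\xi$'s are centred.

In a remaining configuration, identify the vertices of each block, and identify all flagged blocks with $o$. The sum over the labels, including $i$, is then a constant times a sum of the form (3.2), with $M$ a multiple of $A^{-1}$. The graph has no bridge: deleting the edge above $v$ splits the tree into two parts, and by (3.6) an identification joins them.

Each identification of two vertices raises $L$ by one. A block of size $b$ causes $b-1\ge b/2$ identifications if it is unflagged, and $b$ if it is flagged. Hence $L\ge r_1+\dots+r_m$. Since $\deg(o)\ge2m$, Lemma 2 gives (3.4).

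For (3.5), write the trace as $\sum_{i_1,\dots,i_k}\prod_{t=1}^kE\,u_{r,i_t}u_{r,i_{t+1}}$ with $i_{k+1}=i_1$. Expand each factor as above, without flags. Every resulting graph is one of the previous graphs for $m=1$, with $o$ split into two terminals. It is still connected, because by (3.6) some block meets both trees.

The $k$ graphs are joined in a ring. If an edge of one of them is deleted, each of its vertices remains connected to one of its terminals, and the terminals are connected through the rest of the ring. So the ring has no bridge. It has $L\ge k(r-1)+1\ge k+1$, and Lemma 2 gives (3.5). □

Taking $m=1$ and $\alpha=0$ in (3.4) gives $E\|\theta_r\|^2=E\|u_r\|^2\le CS_{r-1}$ for every fixed $r$. This proves (i). Taking $m=k+1$ gives

$$E[T-a]^{2k+2}\le\sum_iEU_i^{2k+2}\le CS_k\le CS_s.\tag{3.7}$$

**Step 3: The estimating function at $T$.**

**LEMMA 4.** *Uniformly in $a\in D_{2\delta}$,*

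$$E\Big\|G(T)-Q'\Big(\mu_0+\sum_{r=2}^{k+1}EZ_r\Big)\Big\|^2\le CS_s.\tag{3.8}$$

*In particular, $E\|G(T)-\Psi(a)\|^2\le CS_s$.*

*Proof.* Put

$$\varphi_i(t)=\psi(\varepsilon_i-x_i'a-t),\qquad g_i(t)=\varphi_i(t)-E\varphi_i(t)-\sum_{m=0}^{k-1}\xi_{m,i}t^m.$$

Expand $E\varphi_i(t)=\lambda(x_i'a+t)$ to degree $k$, insert $t=U_i$ and multiply out the powers. This gives

$$\varphi_i(U_i)=\mu_{0,i}+\mu_{1,i}U_i+\sum_{r=1}^{k+1}Z_{r,i}+R_i+g_i(U_i).$$

Here $|R_i|$ is bounded by a constant times a finite sum of products $|u_{r_1,i}\cdots u_{r_m,i}|$ with $r_1+\dots+r_m\ge k+1$. By (3.4), $E\|R\|^2\le CS_k$.

Since $\sum_ix_i\mu_{1,i}U_i=-A(\theta_1+\dots+\theta_k)$ and $EZ_1=0$, the recursion (2.3) shows that the vector in (3.8) equals

$$A\theta_{k+1}+Q'R+\sum_ix_ig_i(U_i).$$

The first two terms have second moments at most $CS_k\le CS_s$. It remains to bound the third.

Let $\Lambda_i(y)$ be the Lipschitz constant of $g_i$ on $[-y,y]$. The function $g_i$ and its first $k-2$ derivatives vanish at $0$. Its next derivative is the centred version of $\varphi_i^{(k-1)}(t)-\varphi_i^{(k-1)}(0)$. So (2.1) gives

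$$Eg_i(t)=0,\qquad E\Lambda_i(y)^2\le Cy^{2s-2}\tag{3.9}$$

for nonrandom $t$ and $y$. Define

$$v_i=u_{1,i}-K_{ii}\xi_{0,i},\qquad y_i=\sum_{r=1}^k\bar u_{r,i},\qquad z_i=h_i+\sum_{r=2}^k\bar u_{r,i}.$$

These variables are independent of $\varepsilon_i$. They satisfy $|U_i|\le y_i$, $|v_i|\le y_i$ and $|U_i-v_i|\le Cz_i$. Using (3.9) and the inequality $y^{2s-2}\le h^{s-1}+h^{s-k}y^{2k-2}$, we get

$$\sum_iE\big(g_i(U_i)-g_i(v_i)\big)^2\le C\sum_i\Big(h_i^{s-1}Ez_i^2+h_i^{s-k}Ez_i^2y_i^{2k-2}\Big)\le CS_s.$$

The last step is (3.4). A negative exponent occurs only for products of $m=k$ factors, and it is admissible because $s-k>-1\ge1-k$.

For $j\ne i$ let $v_{ij}=v_i-K_{ij}\xi_{0,j}$. This variable involves neither $\varepsilon_i$ nor $\varepsilon_j$. By (3.1) and Hoeffding's inequality, the absolute moments of order $q$ of $v_i$ and $v_{ij}$ are at most $C_qh_i^{q/2}$. Hence (3.9) gives

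$$Eg_i(v_i)^2\le Ch_i^s,\qquad E\big(g_i(v_i)-g_i(v_{ij})\big)^2\le CK_{ij}^2h_i^{s-1}.$$

Integrating first over $\varepsilon_i$ or over $\varepsilon_j$ shows that

$$Eg_i(v_i)g_j(v_j)=E\big(g_i(v_i)-g_i(v_{ij})\big)\big(g_j(v_j)-g_j(v_{ji})\big).$$

With $|H_{ij}|\le\sqrt{h_ih_j}$ and (3.1) we conclude that

$$E\Big\|\sum_ix_ig_i(v_i)\Big\|^2\le CS_s+C\sum_{i\ne j}K_{ij}^2(h_ih_j)^{s/2}\le CS_s+C\sum_{i,j}K_{ij}^2h_i^s\le CS_s.\qquad\square$$

**Step 4: Passage to the root.** For fixed $n$, the coefficients in (2.3) are bounded and continuous in probability as functions of $a$. So $\Psi$ is continuous. Let $\Pi$ be the Euclidean projection onto $D_{2\delta}$. By Brouwer's theorem the map $a\mapsto\Pi(a+\Psi(a))$ has a fixed point, and such a point satisfies (2.4). This is the usual argument for the variational inequality of Hartman and Stampacchia (1966). From now on $a$ is a centre.

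Put $B=\sum_i(\ell(\varepsilon_i)-E\ell(\varepsilon_i))x_ix_i'$. The cumulant expansion of $E\operatorname{tr}B^{2k}$ runs over the partitions without singletons of the vertices of a cycle of length $2k$. Identifying the blocks gives bridgeless graphs with $L\ge k+1$. By Lemma 2, $E\operatorname{tr}B^{2k}\le CS_k$. Together with (3.7), this shows that the event

$$\mathcal E=\{\|B\|_\infty\le d/4,\ [T-a]\le\delta\}$$

has probability at least $1-CS_s$. On $\mathcal E$, (2.2) implies

$$\big(G(\theta)-G(\tilde\theta)\big)'(\tilde\theta-\theta)\ge\sum_i\ell(\varepsilon_i)\big(x_i'(\tilde\theta-\theta)\big)^2\ge\frac d2\|\tilde\theta-\theta\|^2\tag{3.10}$$

for all $\theta,\tilde\theta\in D_{3\delta}$. This gives uniqueness.

Suppose that $\mathcal E$ occurs and that $\hat\theta\in D_\delta$ is a solution. Then $T\in D_{3\delta}$ and $\hat\theta-(T-a)\in D_{2\delta}$. By (2.4), $\Psi(a)'(\hat\theta-T)\le0$. So (3.10) yields

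$$\frac d2\|\hat\theta-T\|^2\le G(T)'(\hat\theta-T)\le\big(G(T)-\Psi(a)\big)'(\hat\theta-T).$$

By Lemma 4, (ii) holds with $\rho=(2/d)\|G(T)-\Psi(a)\|$.

Now let $S_s\to0$. If $\hat\theta$ is a consistent solution, (ii) gives (2.5). By (3.7),

$$[a]\le[\hat\theta]+[T-a]+\|\hat\theta-T\|=o_P(1),$$

and so $[a]\to0$.

Conversely, let $[a]\to0$. Then $\Psi(a)=0$ for large $n$, and $\rho_0=3\|G(T)\|/d=o_P(1)$. With probability tending to 1, $\mathcal E$ occurs and the ball of radius $\rho_0$ around $T$ lies in $D_\delta$. If $\rho_0=0$, then $T$ is a solution. Otherwise (3.10) gives $G(\theta)'(\theta-T)<0$ on the boundary of the ball. Now $G$ is the gradient of a $C^1$ function, and this function must attain its maximum over the ball in the interior. The maximizer solves (1.1), and $[\hat\theta]\le[T]+\rho_0=o_P(1)$. □

### Proof of Theorem 2

We first simplify $\Psi$. By (2.3) and (3.1),

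$$EZ_{2,i}=K_{ii}E\xi_{0,i}\xi_{1,i}+\mu_{2,i}\sum_jK_{ij}^2E\xi_{0,j}^2=O(h_i).\tag{3.11}$$

Consider the terms of $Z_3,\dots,Z_{k+1}$. Those containing a product $u_{r_1}\cdots u_{r_m}$ with $\sum r_j\ge3$ have means of norm at most $C\sqrt{S_2}$, by (3.4). The only other terms are $\xi_{1,i}u_{2,i}$ and, if $k\ge3$, $\xi_{2,i}u_{1,i}^2$. A product of three $\xi$'s has mean zero unless all three observation indices coincide. Hence these two terms have means bounded by $C(K_{ii}^2+\sum_j|K_{ij}|^3)\le C\kappa h_i$. With (3.8) we obtain, uniformly on $D_{2\delta}$,

$$\|\Psi(a)-Q'(\mu_0+EZ_2)\|\le C\big(\sqrt{\kappa S_1}+\sqrt{S_s}\big)=o\big(\sqrt{S_1}\big).\tag{3.12}$$

Here $\kappa\to0$ because $\kappa^{1+s}\le S_s$. Furthermore, Taylor's formula gives

$$|\mu_{0,i}+d\,x_i'a|\le C(x_i'a)^2,\qquad \|Q'\mu_0+da\|\le C[a]\,\|a\|.\tag{3.13}$$

By Theorem 1, for existence it suffices to find zeros of $\Psi$ with $[a]\to0$. As in Lemma 1 of Mammen (1989), we look for fixed points of $\Phi(a)=a+\Psi(a)/d$.

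(a) By (3.11)–(3.13), $\|\Phi(a)\|\le C[a]\,\|a\|+C_0\sqrt{S_1}$. On the ball $\|a\|\le2C_0\sqrt{S_1}$ we have $[a]\le2C_0\sqrt{\kappa S_1}\to0$. For large $n$, $\Phi$ maps this ball into itself, and Brouwer's theorem applies.

(b) Take $a=0$. Then $\mu_m=0$ for even $m$. Changing the signs of all errors multiplies $\xi_m$ by $(-1)^{m+1}$ almost surely. By induction it changes the sign of each $Z_r$ and $\theta_r$, and hence that of $G(T)$. So $\Psi(0)=0$.

(c) We have $d\,x_i'\Phi(a)=\sum_jH_{ij}\big(E\varphi_j(U_j)+d\,x_j'a\big)$. By (3.7),

$$|E\varphi_j(U_j)-\mu_{0,j}|\le C\eta_n,\qquad\eta_n=S_s^{1/(2k+2)}\to0.$$

With (3.13) this gives $[\Phi(a)]\le C_1([a]^2+\eta_n)$. For large $n$, $\Phi$ maps $D_{2C_1\eta_n}$ into itself, and Brouwer's theorem applies again.

Now suppose that a consistent solution exists. Then $[a]\to0$, $\Psi(a)=0$ for large $n$, and $\|A-dI\|_\infty\to0$. So (3.11) gives $EZ_{2,i}=(d\nu+o(1))h_i$, uniformly in $i$. From (3.12) and (3.13),

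$$\Big\|a-\nu\sum h_ix_i\Big\|=o(\|a\|)+o\big(\sqrt{S_1}\big).$$

Since $\|\sum h_ix_i\|\le\sqrt{S_1}$, (2.6) follows.

For the last statement let $N$ be even, $p=N^2$ and $n=N^3$. Divide the observations into $p$ groups of size $N$. For $j\ge2$, let the $j$th column of the design vanish outside group $j$ and take the values $\pm N^{-1/2}$ equally often inside it. Let the first column equal $(2N)^{-1/2}$ on group 1 and $(2(p-1)N)^{-1/2}$ elsewhere.

The columns are orthonormal. The leverages are $1/(2N)$ in group 1 and $1/N+1/(2(p-1)N)$ elsewhere. Thus $\kappa^2p\to1$ and $S_t\asymp N^{2-t}$, so that $S_s\to0$ for $s>2$. If observation 1 belongs to group 1, then

$$x_1'\sum_ih_ix_i\ge\frac{\sqrt{p-1}}{2N}\to\frac12,\qquad \|x_1\|\sqrt{S_1}=O(1).$$

If a consistent solution existed, (2.6) would give $\liminf|x_1'a|\ge|\nu|/2>0$. This contradicts Theorem 1(iii). □

### Proof of Theorem 3

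Note that $r+1\le k$. By Theorem 1 and the bound $S_t\le\kappa^{t-r}S_r$,

$$\|\hat\theta-a-\theta_1-\dots-\theta_{r+1}\|=o_P\big(\sqrt{S_r}\big),\qquad E\|\theta_{r+1}\|^2\le CS_r.\tag{3.14}$$

This gives the upper bound. For the lower bound we may assume, by uniqueness, that $\hat\theta$ is a function of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

Partition the observations into sets $I_0,\dots,I_r$, to be chosen below. Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$. For $J\subset\{0,\dots,r\}$, let $\varepsilon^J$ agree with $\tilde\varepsilon$ on $\bigcup_{t\in J}I_t$ and with $\varepsilon$ elsewhere. For a function $W$ of the errors put

$$\Delta W=\sum_J(-1)^{|J|}W(\varepsilon^J).$$

The operator $\Delta$ annihilates every function that does not involve some set $I_t$. So it annihilates every vector of order $r$. For such a vector $W$, (3.14) gives

$$\big\|\Delta(\hat\theta-W)-\Delta\theta_{r+1}\big\|=o_P\big(\sqrt{S_r}\big),\tag{3.15}$$

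and the left side does not depend on $W$.

The polynomial $\theta_{r+1}$ has degree at most $r+1$ and involves only the $\xi_{m,i}$ with $m\le r$. A monomial survives $\Delta$ only if it has exactly one factor from each $I_t$. Hence $\Delta\theta_{r+1}$ is a multilinear form, with coefficients in $\mathbb R^p$, in the independent vectors

$$\zeta_t=\big(\xi_{m,i}(\varepsilon_i)-\xi_{m,i}(\tilde\varepsilon_i)\big)_{m\le r,\ i\in I_t},\qquad t=0,\dots,r.$$

Let $V$ be the sum of the squared norms of these coefficients. We claim that, for large $n$,

$$E\|\Delta\theta_{r+1}\|^2\ge cV,\qquad E\|\Delta\theta_{r+1}\|^4\le CV^2.\tag{3.16}$$

Since $[a]\to0$, the covariance matrix of $(\xi_{0,i},\dots,\xi_{r,i})$ converges uniformly in $i$. Its limit is positive definite by the assumed linear independence. So each $\zeta_t$ has covariance at least $cI$. Taking the Kronecker product of these matrices proves the first inequality.

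For the second, a linear form in $\zeta_t$ with vector coefficients $b_l$ is a sum of independent, bounded, centred vectors. The fourth moment of its norm is therefore at most $C(\sum\|b_l\|^2)^2$. Apply this conditionally to $\zeta_0$, stack the coefficients into one vector, and repeat for $\zeta_1,\dots,\zeta_r$.

It remains to bound $V$ from below. The variable $\xi_{r,i}$ does not occur in $\theta_1,\dots,\theta_r$. It enters $\theta_{r+1}$ only through $A^{-1}x_i\,\xi_{r,i}u_{1,i}^r$. So for distinct $i,j_1,\dots,j_r$, the coefficient of $\xi_{r,i}\xi_{0,j_1}\cdots\xi_{0,j_r}$ is $r!\,A^{-1}x_iK_{ij_1}\cdots K_{ij_r}$. Thus

$$V\ge c\sum_{i\in I_0}h_i\prod_{t=1}^r\sum_{j\in I_t}K_{ij}^2.$$

Assign the observations to $I_0,\dots,I_r$ independently and uniformly at random. The mean of the right side is at least

$$c(r+1)^{-r-1}\sum_ih_i\Big(\sum_jK_{ij}^2-r\max_jK_{ij}^2\Big)_+^r.$$

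By (3.1) and $\kappa\to0$, this is at least $c'S_r$ for large $n$. Fix a partition with $V\ge c'S_r$.

By (3.16) and the Paley–Zygmund inequality, $P(\|\Delta\theta_{r+1}\|\ge c\sqrt{S_r})\ge c$. By (3.15), the same holds for $\Delta(\hat\theta-W)$ with a smaller $c$. Finally, $\Delta(\hat\theta-W)$ is a signed sum of $2^{r+1}$ vectors, each distributed as $\hat\theta-W$. A union bound gives (2.7). □

### Proof of Theorem 4

(i) By (3.5), $E(\alpha_n'\theta_r)^2\le CS_k^{1/k}\to0$ for $2\le r\le k$. So (2.5) gives

$$\alpha_n'(\hat\theta-a)=\sum_i(\alpha_n'A^{-1}x_i)\,\xi_{0,i}+o_P(1).$$

The summands are independent, centred and bounded by $C\sqrt\kappa$. Since $[a]\to0$, the variance of the sum tends to $\sigma^2/d^2$. Lindeberg's theorem applies.

(ii) By (2.6), all centres have norm $O(\sqrt{S_1})$. By (i), the law of $\alpha_n'\hat\theta$ is approximated by $N(\alpha_n'a,\sigma^2/d^2)$. The assumptions allow $s=2$, and we use this value from now on.

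Let $\eta$ be the supremum of $|\int\chi(x-t)\,d(F_n-F)(x)|$ over $|t|\le2\delta$ and $\chi\in\{\psi,\psi',\psi'',\psi^2,\psi\psi',\ell\}$. These functions are bounded and Lipschitz. For the empirical law of the errors, the corresponding supremum is $O_P(n^{-1/2})$, as one sees by bounding it by its value at $t=0$ plus the integral of the absolute derivative in $t$. Since $\|\hat\theta\|=O_P(\sqrt p)$,

$$\eta\le Cn^{-1}\sum_i|x_i'\hat\theta|+O_P(n^{-1/2})=O_P\big(\sqrt{p/n}\big)=O_P(\sqrt\kappa).$$

Mark the bootstrap quantities by a star. Then $d^*\to d$ and $\sigma^*\to\sigma$ in probability, and (2.2) holds for $F_n$ with probability tending to 1. For scores with three bounded derivatives, the estimates used for Theorem 1, Theorem 2(a) and part (i) depend only on $\delta$ and on bounds for the score, its derivatives and $1/d$. They therefore apply conditionally on the data. There is a zero $a^*$ of $\Psi^*$ with $\|a^*\|\le C\sqrt{S_1}$, and the bootstrap law of $\alpha_n'\hat\theta^*$ is approximated by $N(\alpha_n'a^*,\sigma^2/d^2)$. It remains to show that $\|a-a^*\|=o_P(1)$.

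We have $|\lambda^*(t)-\lambda(t)|\le\eta|t|$ for $|t|\le2\delta$. The matrix $A$ and the scalar coefficients in (3.11) differ from their starred versions by at most $C(\eta+[a-a^*])$. So

$$|EZ_{2,i}-E^*Z^*_{2,i}|\le Ch_i(\eta+[a-a^*]).$$

Subtract the relations (3.12) for $\Psi(a)=0$ and $\Psi^*(a^*)=0$. Since $-\lambda'\ge3d/4$ on $[-2\delta,2\delta]$, we obtain

$$\frac{3d}4\|a-a^*\|\le\Big\|\sum_ix_i\big(\lambda(x_i'a)-\lambda(x_i'a^*)\big)\Big\|\le C\sqrt{S_1}\,\big(\eta+\sqrt\kappa+\sqrt\kappa\,\|a-a^*\|\big).$$

As $\kappa S_1\to0$, this gives $\|a-a^*\|=O_P(\sqrt{\kappa S_1})=o_P(1)$. □
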